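# Single-Point Zeroth-Order Descent Is Inherently Private on Lipschitz Losses Bounded Away from Zero, and Optimal on Convex Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Razaviyayn and Sharan (2025) showed that projected zeroth-order descent can fail to be differentially private with each of the standard gradient estimators, and concluded that additive noise is necessary. For the single-point estimator, we show that adding a constant to the loss removes the obstruction. We prove a worst-case privacy bound for one released iterate of the unmodified algorithm, on possibly nonconvex Lipschitz losses that are bounded above and away from zero. The bound requires secret directions, a small step size and smoothing radius, and batches of at least roughly $\sqrt d/\varepsilon$ records.

For convex losses, the algorithm attains the optimal $(\varepsilon,\delta)$-private empirical and population risks in polynomially many steps, with no added noise and no clipping. With a Gaussian initialization, batches of roughly $d/\varepsilon$ records, and a bounded extension of the loss outside the feasible set, it is purely $\varepsilon$-private and optimal up to a factor $\sqrt{\log n}$. We also show that the positive floor and the secrecy of the updates are needed.

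## 1 Introduction

Zeroth-order (ZO) methods train a model from loss values at randomly perturbed points. Their small memory footprint has made them attractive for fine-tuning (Malladi et al., 2023). Tang et al. (2024) and Zhang et al. (2024) made them differentially private by clipping and adding noise, and asked whether the random perturbations could protect the data by themselves.

Gupta et al. (2025) answered in the negative. Their argument compares a dataset whose loss is identically zero, on which the algorithm never moves, with a neighbour on which it does. It applies to the two-point estimators and to the single-point estimator of Flaxman et al. (2005). They also treat random initialization, but observe that the single-point estimator escapes that part of their analysis.

The two kinds of estimator differ in a basic way. A two-point estimator ignores constants, so the counterexample survives any shift of the loss. The single-point estimator sees the loss value itself, and any Lipschitz loss on a bounded domain can be shifted away from zero without changing its minimizers.

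> **Question.** *Once the loss is bounded away from zero, can single-point descent match the best private algorithms with no added noise?*

We show that it can. Our **contributions** are as follows.

1. We bound the worst-case privacy loss of the final iterate on Lipschitz losses with values in a positive interval (Theorem 4.1). The leading term has the same order as the usual bound for gradient descent with independent Gaussian noise of the same scale. The theorem needs small steps and a small smoothing radius. It allows projections, minibatches, and nonsmooth nonconvex losses.
2. For convex $L$-Lipschitz losses on a domain of radius $D$, shifted to be of order $LD$, we obtain excess empirical risk $O(LD\sqrt{d\log(1/\delta)}/(\varepsilon n))$ and the corresponding optimal population risk (Theorem 4.2). Batches must have size at least $\sqrt d/\varepsilon$, up to logarithms. We also give a pure privacy guarantee and a smooth nonconvex guarantee (Theorems 4.3 and 4.4).
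3. We show that with full batches, a floor of order $\sqrt d/n$ times the range of the loss is necessary in the unconstrained case. If the updates are revealed, the necessary floor is $\sqrt T$ times larger (Proposition 3.3).

These results are consistent with the theorems of Gupta et al., whose zero loss has no positive floor. They do not cover the unmodified two-point estimators.

### 1.1 Related Work and Existing Results

**Inherent privacy.** Gratton et al. (2022) argue that a ZO method is private through a Gaussian approximation of its error. Wang and Tang (2026) prove privacy for a directional-derivative estimator with ball-uniform directions, provided that neighbouring gradients are nonzero and relatively close. Hu et al. (2026) study the privacy of Wishart projections. We assume no lower bound on gradients and treat the actual estimator at a positive smoothing radius. We know of no earlier proof that a standard ZO method attains the optimal private rates without added noise.

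**Private convex optimization.** For $\delta$ polynomially smaller than $1/n$ and $d\gtrsim\log(1/\delta)$, the minimax empirical risk has order $LD\min\{1,\sqrt{d\log(1/\delta)}/(\varepsilon n)\}$ (Bassily et al., 2014; Steinke and Ullman, 2016). For $\delta=0$ it has order $LD\min\{1,d/(\varepsilon n)\}$. Population risk adds $LD/\sqrt n$ (Bassily et al., 2019).

**Hidden iterates and couplings.** Feldman et al. (2018) and Altschuler and Talwar (2022) show that hiding iterates amplifies additive noise. Chien et al. (2026) do so for ZO descent with added directional and isotropic noise. In our setting the scale of the randomness itself depends on the data.

Our proof uses several known ideas. Steering one process toward another, with a gain that grows near the final time, follows F.-Y. Wang (2011); see also Eldan et al. (2020). Charging separately for the mean and the fluctuation of a local error follows Altschuler and Chewi (2024). Our passage to pure privacy adapts the mixing and smoothing idea of Lin et al. (2025), with both operations supplied by the algorithm.

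## 2 Problem Setting and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $D\mathbb B^d$ for the centred ball of radius $D$, $\Pi_{\mathcal C}$ for projection, and $\varphi$ for the density of $\mathcal N(0,I_d)$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. For $Z\sim\mathcal N(0,I_d)$, let $f_\xi(w)=\mathbb E f(w+\xi Z)$.

**Problem setting.** A dataset $X=(x_1,\dots,x_n)$, with $n\ge3$, defines $F(w)=\frac1n\sum_i f(w;x_i)$. We minimize $F$ over a closed convex set $\mathcal C$. Losses are defined on $\mathbb R^d$, and Lipschitz, smoothness and convexity assumptions refer to all of $\mathbb R^d$.

**Definition 2.1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\mathbb P(\mathcal A(X)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in E)+\delta$$
for every measurable $E$ and all $X,X'$ that differ in one entry.

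**ZO stochastic gradient descent.** Let $b$ divide $n$ and put $m=n/b$. In each epoch of $m$ steps, the batches $I_t$ partition $[n]$ into sets of size $b$. The order is data-independent and may be public. An oracle is specified by a scalar function $a(w,z;x)$.

> **Algorithm 1 (projected ZO descent).** Choose $w_0\in\mathcal C$ independently of the data. For $t=1,\dots,T$, draw a fresh secret $Z_t\sim\mathcal N(0,I_d)$ and set
> $$U_t=\frac1b\sum_{i\in I_t}a(w_{t-1},Z_t;x_i)\,Z_t,\qquad w_t=\Pi_{\mathcal C}(w_{t-1}-\eta U_t).$$

The *single-point (SP) oracle* is
$$a(w,z;x)=f(w+\xi z;x)/\xi.$$
For $b=n$ this is Algorithm 1 of Gupta et al. with their SP estimator, whose factor $d$ we absorb into $\eta$. Throughout, $\tau$ is an independent uniform element of $\{0,\dots,T-1\}$.

## 3 Privacy of Floored Zeroth-Order Oracles

We first isolate the properties of the oracle that our analysis uses.

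**Definition 3.1.** Let $s,\theta>0$ and $\omega,K,\beta\ge0$. An oracle is $(s,\omega,\theta,K,\beta)$-*floored* if the following hold for all records $x$, all $w,w'\in\mathcal C$ and all $z,z'\in\mathbb R^d$.

1. $s\le a(w,0;x)\le(1+\omega)s$.
2. $|a(w,z;x)-a(w',z';x)|\le K|w-w'|+s\theta|z-z'|$.
3. The mean $G(w)=\mathbb E[a(w,Z;x)Z]$ satisfies $\langle G(w)-G(w'),w-w'\rangle\ge-\beta|w-w'|^2$.

**Lemma 3.2.** Suppose the losses are $L$-Lipschitz and take values in $[B,B+\Delta]$ on $\mathcal C$, where $B>0$. Then SP is floored with
$$s=B/\xi,\qquad\omega=\Delta/B,\qquad\theta=\xi L/B,\qquad K=\beta=L/\xi.$$
For convex losses one may take $\beta=0$. For smooth losses one may take $\beta$ to be the smoothness constant.

*Proof.* Properties 1 and 2 are immediate. Property 2 implies Property 3 with $\beta=K$, because $\mathbb E|\langle Z,y\rangle|\le|y|$. Gaussian integration by parts gives $G=\nabla f_\xi$, and smoothing preserves convexity and smoothness. ∎

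The floor contributes a term $BZ_t/\xi$ to the update, which resembles additive noise. However, this term is parallel to the data-dependent part of the update. Since $|Z_t|$ is concentrated, the length of the update still reveals the loss value accurately.

**Proposition 3.3.** Run SP with $b=n$ on constant losses with values in $[B,B+\Delta]$, where $B\ge0$ and $\Delta>0$. Let $\varepsilon+\delta<1/200$.

(a) For any $\mathcal C$, if $(U_1,\dots,U_T)$ is $(\varepsilon,\delta)$-DP, then $\Delta\sqrt{dT}\le100(\varepsilon+\delta)nB$.

(b) Let $\mathcal C=\mathbb R^d$. If $w_0$ is fixed and $w_T$ is $(\varepsilon,\delta)$-DP, then $\Delta\sqrt d\le100(\varepsilon+\delta)nB$. The same holds if $w_0\sim\mathcal N(0,\sigma_0^2I_d)$ and, for fixed $\eta$ and $\xi$, $w_T$ is $(\varepsilon,\delta)$-DP for all large $T$.

*Proof.* Take neighbours with $F\equiv B$ and $F'\equiv B+\Delta/n$. Privacy bounds the total variation distance by $2(\varepsilon+\delta)$. By Lemma A.1, two centred isotropic Gaussians in dimension $N$ with variance ratio $1+h$ must then satisfy $h\sqrt N\le200(\varepsilon+\delta)$.

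In (a), $N=dT$ and $h\ge2\Delta/(nB)$. In (b), $N=d$ and the variance is $\sigma_0^2+T\eta^2F^2/\xi^2$. This gives the same $h$ when $\sigma_0=0$ or $T\to\infty$. If $B=0$, the ratio is infinite or tends to infinity, and privacy fails. ∎

We make two observations.

1. Part (b) supplies, in the unconstrained case, a lower bound for randomly initialized SP, which Gupta et al. did not cover.
2. Part (a) limits any analysis that protects the updates themselves. The classical risk bound for SP has order at least $DB\sqrt d/(\xi\sqrt T)+L\xi\sqrt d$. Under the constraint in (a), with $\Delta\asymp LD$ and $\delta\le\varepsilon$, this expression is at least of order $LDd^{3/4}/\sqrt{\varepsilon n}$ for every choice of $B,\xi,T$.

## 4 Privacy of ZO SGD

Proposition 3.3 leaves room for a much better guarantee when only one iterate is released.

> *Does the final iterate accumulate what the individual updates reveal about the loss value?*

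The next theorem shows that, for small steps, it accumulates very little of it.

**Theorem 4.1.** There is an absolute constant $C_0$ with the following property. Run Algorithm 1 with an $(s,\omega,\theta,K,\beta)$-floored oracle. For $\delta\in(0,1/2]$ define
$$R=\sqrt d+\sqrt{2\log(8T/\delta)},\qquad\nu=\frac{\omega+2\theta R}{b},\qquad\Gamma=\eta\beta+\eta^2K^2R^2,$$
$$\mu^2=\frac{\theta^2T}{n^2}+\nu^2R^2\big(\log(2T)+\Gamma T\big),\qquad\varepsilon=C_0\Big(\mu\sqrt{\log(1/\delta)}+\theta R\Big).$$
If $\varepsilon\le1$ and $\Gamma\le1/C_0$, then $w_T$ is $(\varepsilon,\delta)$-DP. The same holds for any single $w_t$ with $t\le T$, and for $w_\tau$.

The proof is in Appendix B. For SP, the first term of $\mu$ is $\xi L\sqrt T/(nB)$. Up to a factor 2, this is the Gaussian privacy parameter of $T$ gradient steps with independent gradient noise $\mathcal N(0,(B/\xi)^2I_d)$.

The second term is the price of the data-dependent variance. With full batches and $\Gamma T=O(1)$, it is about $\Delta\sqrt{d\log T}/(nB)$. So the floor in Proposition 3.3(b) is also sufficient, up to logarithms, when $\xi$ and $\eta$ are small enough.

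*Proof sketch.* Run the algorithm on two neighbours with the same directions. The difference between their updates is large in norm but has a small mean, so most of it cancels over time. We remove the rest by slightly shifting the directions of the second run. The floor guarantees that such a shift moves the iterate the intended way. A fluctuation created $k$ steps before the end can be removed over $k$ steps, at a cost proportional to $1/k$. These costs sum to $\log T$.

> *Is this enough privacy to reach the optimal accuracy?*

**Theorem 4.2.** There is an absolute constant $C_1$ with the following property. Let $\mathcal C\subseteq D\mathbb B^d$. Let the losses be convex and $L$-Lipschitz, with values in $[LD/10,\,10LD]$ on $\mathcal C$. Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, put $d_\delta=d+\log(n/\delta)$, and suppose that
$$b\ge\frac{C_1d_\delta}{\varepsilon}\sqrt{\frac{\log n\,\log(1/\delta)}{d}},\qquad\alpha_*:=\frac{C_1\sqrt{d\log(1/\delta)}}{\varepsilon n}\le\alpha\le1.$$
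Let $T$ be the least multiple of $m$ that is at least $\frac{C_1d\,d_\delta}{\alpha^2\min\{\alpha,\varepsilon\}^2}+\frac{m^2}{\alpha^2}$, and run SP with
$$\xi=\frac{D\sqrt d}{\alpha\sqrt T},\qquad\eta=\frac{D}{\alpha LT}.$$
Then each single iterate, and $w_\tau$, is $(\varepsilon,\delta)$-DP, and
$$\mathbb EF(w_\tau)-\min_{\mathcal C}F=O(\alpha LD).$$
If the records are i.i.d. and $\alpha\ge n^{-1/2}$, the expected excess population risk is also $O(\alpha LD)$.

The choices $\alpha=\alpha_*$ and $\alpha=\max\{\alpha_*,n^{-1/2}\}$ give the two minimax rates.

The range assumption does not restrict the optimization problem. For any convex $L$-Lipschitz loss $\ell$, the loss $8LD+\ell(w;x)-\ell(0;x)$ satisfies it and has the same excess risk. Some losses need no shift, such as the logistic loss with features and parameters in the unit ball.

When $b=n$, $d\ge\log(n/\delta)$ and $\alpha\le\varepsilon$, the theorem uses $T\asymp d^2/\alpha^4$ and $\xi\asymp DT^{-1/4}$. This is the classical non-private tuning of Flaxman et al. (2005). In this regime, optimal privacy needs no retuning beyond constants.

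Random initialization allows us to take $\delta=0$.

**Theorem 4.3.** There is an absolute constant $C_2$ with the following property. Let $\mathcal C\subseteq D\mathbb B^d$, let $\ell$ be convex and $L$-Lipschitz, let $\varepsilon\in(0,1]$, and suppose $b\ge C_2d\log^2(n)/\varepsilon$. Run SP on
$$f(y;x)=8LD+\ell(\Pi_{2D\mathbb B^d}\,y;x)-\ell(0;x),$$
starting from $w_0=\Pi_{\mathcal C}(u_0)$ with $u_0\sim\mathcal N(0,D^2I_d)$. There are data-independent $\xi$, $\eta$ and $T\le n^{O(1)}$ such that $w_\tau$, with $\tau$ and $u_0$ kept secret, is $(\varepsilon,0)$-DP. Its expected excess empirical risk for $\ell$ is
$$O\big(LD\,d\sqrt{\log n}/(\varepsilon n)\big).$$

For smooth nonconvex losses, SP matches the stationarity rate of private gradient descent (Wang et al., 2017). Other private algorithms achieve faster rates (Arora et al., 2023).

**Theorem 4.4.** There is an absolute constant $c_1>0$ with the following property. Let $\mathcal C=\mathbb R^d$, $b=n$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Let the losses be $\beta$-smooth and $L$-Lipschitz with values in $[B,2B]$, where $L^2\le2\beta B$. Suppose that
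$$\alpha:=\frac{\sqrt{\beta Bd\log(1/\delta)}}{L\varepsilon n}\le\frac{c_1}{\log(n/\delta)}.$$
There are data-independent $\xi$, $\eta$ and $T\le n^{O(1)}$ such that the SP iterate $w_\tau$ is $(\varepsilon,\delta)$-DP and $\mathbb E|\nabla F(w_\tau)|^2=O(\alpha L^2)$.

Theorems 4.2–4.4 are proved in Appendix C.

## 5 Conclusion and Open Problems

Additive noise is not necessary for optimal private convex optimization by projected ZO descent. With large enough batches, it suffices to use the single-point estimator on a shifted loss and release one iterate. Our guarantees assume exact arithmetic, and their constants and iteration counts are not meant to be practical. Three questions remain.

1. With a floor of order $LD$, does the privacy loss on convex problems stay small as $T\to\infty$ at a fixed step size?
2. Can the factor $\sqrt{\log n}$ in Theorem 4.3 be removed?
3. Can secret batches or iterate averaging reduce the required batch size to one?

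## Appendix A: Useful Inequalities

**Lemma A.1** (Devroye et al., 2018, Theorem 1.1). For $h\ge0$, the total variation distance between $\mathcal N(0,I_N)$ and $\mathcal N(0,(1+h)I_N)$ is at least $\min\{1,h\sqrt N\}/100$.

**Lemma A.2** (Gaussian tails; Laurent and Massart, 2000). Let $Z\sim\mathcal N(0,I_d)$ and $l>0$. Then $\mathbb P(|Z|>\sqrt d+\sqrt{2l})\le e^{-l}$. Each of the events $\big||Z|^2-d\big|>2\sqrt{dl}+2l$ and $|\langle Z,y\rangle|>|y|\sqrt{2l}$ has probability at most $2e^{-l}$.

**Lemma A.3.** If $|V|\le\kappa|N|$ with $N\sim\mathcal N(0,1)$, then $\mathbb Ee^{h(V-\mathbb EV)}\le e^{2h^2\kappa^2}$ for all real $h$.

*Proof.* Let $\tilde V$ be an independent copy. Jensen's inequality and symmetry bound the left side by
$$\mathbb E\cosh(h(V-\tilde V))\le\mathbb E\cosh(2hV)\le\mathbb E\cosh(2h\kappa N)=e^{2h^2\kappa^2}.\qquad∎$$

**Lemma A.4.** Let $Z_1,\dots,Z_T$ be independent standard Gaussian vectors. Let $v_t$ be a function of $Z_1,\dots,Z_{t-1}$, with $\sum_t|v_t|^2\le V^2$ always. For every measurable $E$ and $\delta'\in(0,1)$,
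$$\mathbb P\big((Z_t+v_t)_t\in E\big)\le e^{V^2/2+V\sqrt{2\log(1/\delta')}}\,\mathbb P\big((Z_t)_t\in E\big)+\delta'.$$

*Proof.* The shift is a triangular bijection. At the shifted sequence, the log density ratio of the two laws is $\sum_t(\langle v_t,Z_t\rangle+|v_t|^2/2)$. The exponential martingale gives $\mathbb E\exp(h\sum_t\langle v_t,Z_t\rangle)\le e^{h^2V^2/2}$. By Chernoff's bound, the log ratio exceeds the stated exponent with probability at most $\delta'$. ∎

## Appendix B: Proof of Theorem 4.1

Throughout, $c=1/100$.

### B.1 One step from nearby points

**Lemma B.1.** Let $R\ge\sqrt d$, $\theta R\le c$ and $|y|\le r\le c$. Let $A,A':\mathbb R^d\to\mathbb R$ be $\theta$-Lipschitz, with $A(0),A'(0)\ge1$ and $|A-A'|\le2r/R$ on $R\mathbb B^d$.

The law of $A(Z)Z$ on the event $|Z|\le R$ has a density $p$. The law of $y+A'(Z)Z$ on the event $|Z|\le2R$ has a density $p'$. At almost every point $A(z)z$ with $|z|\le R$,
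$$\log\frac p{p'}\lesssim\frac rR\big||z|^2-d\big|+|\langle z,y\rangle|+r^2+\theta R.$$

*Proof.* On $2R\mathbb B^d$ we have $A,A'\ge1-2c$. For a unit vector $u$, the map $\rho\mapsto\rho A(\rho u)$ is Lipschitz on $[0,2R]$. Almost everywhere, its derivative lies between $(1-3\theta R)A(\rho u)$ and $(1+3\theta R)A(\rho u)$. So $z\mapsto A(z)z$ is injective on this ball. By polar coordinates, it sends the Gaussian measure there to a measure with density
$$\varphi(z)A(z)^{-d}\big(1+O(\theta R)\big)$$
at $A(z)z$. The same holds for $A'$.

Fix $|z|\le R$. Then
$$|A(z)z-y|\le R(A'(0)+4c)<2R(A'(0)-2c).$$
By the intermediate value theorem on a ray, some $z'$ with $|z'|\le2R$ satisfies $A'(z')z'=A(z)z-y$. Put $q=A(z)/A'(z')$, so that $z'=qz-y/A'(z')$. Since $A'(z')\ge1/2$,
$$|z'-z|\le|q-1|R+2r,\qquad|q-1|\le4r/R+2\theta|z'-z|.$$
Together these give $|q-1|\le5r/R$.

Up to $O(\theta R)$, the log density ratio is $(|z'|^2-|z|^2)/2-d\log q$. This equals
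$$\frac{q^2-1}2(|z|^2-d)+d\Big(\frac{q^2-1}2-\log q\Big)-\frac{q\langle z,y\rangle}{A'(z')}+\frac{|y|^2}{2A'(z')^2}.$$
The second term is $O(d(q-1)^2)=O(r^2)$. The other terms have the claimed bounds. ∎

### B.2 Steering the neighbouring run

Fix neighbours $X,X'$ and condition on $w_0$ and the batches. Divide all positions, and $\mathcal C$, by $\eta s$. Let $A_t$ and $A'_t$ be the batch averages of $a/s$ for the two datasets, in these coordinates. The update becomes
$$w\mapsto\Pi\big(w-A_t(w,Z)Z\big).$$

Let $\chi_t=1$ if $I_t$ contains the changed record, and $\chi_t=0$ otherwise. Definition 3.1 gives the following facts.

- Both $A_t$ and $A'_t$ are at least 1 at $z=0$, are $\eta K$-Lipschitz in $w$, and are $\theta$-Lipschitz in $z$.
- Their means satisfy Property 3 with $\eta\beta$ in place of $\beta$.
- The difference $A'_t-A_t$ is $(2\theta\chi_t/b)$-Lipschitz in $z$, and is at most $\nu$ in absolute value for $|z|\le R$.

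For $1\le t\le T$, define gains and radii by
$$g_t=\frac\Gamma{c^2}+\frac2{T-t+8},\qquad r_t^2=\frac1{c^2}\Big(\frac{\theta^2}{n^2g_t^2}+\frac{\nu^2R^2}{g_t}\Big).$$
Since $\sum_tg_t\lesssim\Gamma T+\log(2T)$ and $g_T\ge1/4$,
$$\sum_tg_t^2r_t^2\lesssim\mu^2,\qquad r_T\lesssim\mu.\tag{1}$$
For large $C_0$, the hypotheses therefore give $\theta R\le c$, $g_t\le1/2$, $g_tr_t\le1$ and $r_T\le c$.

The radii decrease, but slowly. Indeed $g_t/g_{t+1}\ge1-\frac1{T-t+8}\ge1-g_t/2$, so
$$r_{t+1}^2\ge(1-g_t)r_t^2.\tag{2}$$

Let $w_t$ be the run on $X$ with directions $Z_t$. Let $w'_t$ be the run on $X'$ with directions $Z_t+v_t$, and put $y_t=w_t-w'_t$. Call step $t$ *active* if $|y_{t-1}|\le r_t$. At active steps $t<T$, set
$$v_t=-\frac{g_t\,y_{t-1}}{A'_t(w'_{t-1},0)}.$$
At all other steps, set $v_t=0$. Then $|v_t|\le g_tr_t$ always.

**Lemma B.2.** With probability at least $1-\delta/4$, we have $|y_{T-1}|\le r_T$.

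*Proof.* Consider an active step $t<T$. Condition on the past and drop the time indices, so that $y=w-w'$ and $|y|\le r$. Let $\bar z$ be the projection of $z$ onto $R\mathbb B^d$, and define
$$\psi(z)=\big[A'(w',z+v)-A'(w',z)\big]+\big[A'(w',z)-A'(w,z)\big]+(A'-A)(w,\bar z).$$
The three terms are bounded in absolute value by $\theta gr$, $\eta Kr$ and $\nu$. By the choice of $g$ and $r$,
$$R\,\|\psi\|_\infty\le3c\sqrt g\,r.\tag{3}$$

To bound $\mathbb E[\psi(Z)\langle Z,y\rangle]$, use the supremum bound for the first term, Property 3 for the second, and Gaussian integration by parts for the third. This gives
$$\mathbb E[\psi(Z)\langle Z,y\rangle]\le\theta gr^2+\eta\beta r^2+\frac{2\theta\chi_tr}b\le(c+c^2)gr^2+\frac{2\theta\chi_tr}b.\tag{4}$$
Let $N_t$ be $\psi(Z)\langle Z,y\rangle$ minus this conditional mean.

If $|Z|\le R$, the difference of the two new points before projection is
$$(1-g)y+\zeta+\psi(Z)Z,\qquad\zeta=\big(A'(w',Z+v)-A'(w',0)\big)v.$$
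Here $|\zeta|\le\theta(R+1)gr\le2cgr$. Projection is nonexpansive, so (3) and (4) give
$$\begin{aligned}|y_t|^2&\le(1-g)^2|y|^2+2r|\zeta|+2|\zeta|^2+2R^2\|\psi\|_\infty^2+2(1-g)\psi(Z)\langle Z,y\rangle\\&\le(1-g)^2|y|^2+7cgr^2+4\theta\chi_tr/b+2(1-g)N_t.\end{aligned}$$

Put $Y_t=|y_{t-1}|^2/r_t^2$. Put $M_t=2(1-g_t)N_t/r_{t+1}^2$ at active steps and $M_t=0$ otherwise. By (2), at an active step with $|Z_t|\le R$,
$$Y_{t+1}\le(1-g_t)Y_t+14cg_t+\frac{8\theta\chi_t}{b\,r_t}+M_t.\tag{5}$$
We unroll (5) with the weights $\pi_{jt}=\prod_{j<i\le t}(1-g_i)$. They satisfy $\sum_{j\le t}\pi_{jt}g_j\le1$ by telescoping.

*The changed record.* For fixed $t$, the sequence $h_j=\pi_{jt}/r_j$ is nondecreasing. Each epoch has exactly one index with $\chi_j=1$. If the following epoch lies within $[1,t]$, then $h_j$ is at most the average of $h$ over that epoch. At most two epochs meeting $[1,t]$ have no such successor. Hence
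$$\sum_{j\le t}\pi_{jt}\frac{8\theta\chi_j}{b\,r_j}\le\frac{16\theta}{b\,r_t}+\sum_{j\le t}\pi_{jt}\frac{8\theta}{n\,r_j}\le16c.\tag{6}$$
The last step uses $r_t\ge\nu R/c\ge2\theta/(bc)$ and $r_j\ge\theta/(cng_j)$.

*The fluctuations.* By (2), (3) and Lemma A.3,
$$\mathbb E[e^{hM_j}\mid\text{past}]\le\exp(72c^2h^2g_j/R^2).$$
Since $\sum_j\pi_{jt}^2g_j\le1$, Chernoff's bound yields
$$\mathbb P\Big(\sum_{j\le t}\pi_{jt}M_j>\frac12\Big)\le\exp\Big(-\frac{R^2}{1152c^2}\Big)\le\frac\delta{8T}.$$
Also $\mathbb P(|Z_t|>R)\le\delta/(8T)$.

With probability at least $1-\delta/4$, neither event occurs for any $t<T$. Assume this. Step 1 is active because $y_0=0$. If steps $1,\dots,t$ are active, then (5) and (6) give $Y_{t+1}\le30c+1/2<1$. By induction, step $T$ is active. ∎

### B.3 Completing the proof

Condition on the first $T-1$ steps and suppose that $|y_{T-1}|\le r_T$. Apply Lemma B.1 with
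$$A=A_T(w_{T-1},\cdot),\qquad A'=A'_T(w'_{T-1},\cdot),\qquad y=y_{T-1},\qquad r=r_T.$$
Its closeness hypothesis holds because $\eta Kr_T+\nu\le2r_T/R$. Before projection, the two final points are $w_{T-1}-A(Z_T)Z_T$ and $w_{T-1}-(y+A'(Z_T)Z_T)$.

Use Lemma A.2 with $l=\log(16/\delta)\le R^2$, together with $\mathbb P(|Z_T|>R)\le\delta/8$. By (1), outside an event of probability $3\delta/8$, the log density ratio is at most
$$\varepsilon_1=O\big(\mu\sqrt{\log(1/\delta)}+\theta R\big).$$
Combining this with Lemma B.2, for every measurable $E$,
$$\mathbb P(w_T\in E)\le e^{\varepsilon_1}\mathbb P(w'_T\in E)+5\delta/8.$$

Let $w''_T$ be the true output on $X'$. It is the same function of $(Z_t)_t$ as $w'_T$ is of $(Z_t+v_t)_t$. Lemma A.4 and (1) give
$$\mathbb P(w'_T\in E)\le e^{\varepsilon_2}\mathbb P(w''_T\in E)+\delta/8,\qquad\varepsilon_2=O\big(\mu\sqrt{\log(1/\delta)}\big).$$
For large $C_0$ we have $\varepsilon_1+\varepsilon_2\le\varepsilon\le1$, and the two inequalities prove privacy of $w_T$.

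The quantities $R,\nu,\Gamma,\mu$ are nondecreasing in $T$, so the result applies to each earlier iterate. Averaging over $t$ gives the claim for $w_\tau$. ∎

## Appendix C: Proofs of the Accuracy Guarantees

### C.1 Proof of Theorem 4.2

**Privacy.** Since $b\le n$, the hypotheses imply that $C_1$, $\sqrt{d_\delta}$, $1/\varepsilon$ and $1/\alpha$ are all $O(n)$. Hence $T\le n^{O(1)}$ with an absolute exponent, and $R^2\lesssim d_\delta$. Lemma 3.2 with $B=LD/10$ gives
$$\omega\le99,\qquad\theta=\frac{10\sqrt d}{\alpha\sqrt T},\qquad\beta=0,\qquad\Gamma=\frac{R^2}{dT}.$$
Thus $\theta R\lesssim\varepsilon/\sqrt{C_1}$, $\Gamma\lesssim1/C_1$ and $\nu\lesssim1/b$. It follows that
$$\mu\lesssim\frac{\sqrt d}{\alpha n}+\frac{\sqrt{d_\delta}}b\sqrt{\log n+\frac{d_\delta}d}\lesssim\frac{\varepsilon}{C_1\sqrt{\log(1/\delta)}}.$$
For large $C_1$, Theorem 4.1 gives the privacy claim.

**Empirical risk.** Let $F_t$ be the loss on batch $I_t$, and let $w^*$ minimize $F$ on $\mathcal C$. Since $T\ge d^2/\alpha^4$, we have $\xi\sqrt d\le\alpha D$. From $|F_t(w+\xi Z)|\le10LD+L\xi|Z|$ we obtain
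$$\mathbb E|U_t|^2\lesssim dL^2D^2/\xi^2=\alpha^2L^2T.$$
The conditional mean of $U_t$ is $\nabla(F_t)_\xi(w_{t-1})$, and $F_t\le(F_t)_\xi\le F_t+L\xi\sqrt d$. Expanding $|w_t-w^*|^2$, using convexity and summing gives
$$\frac1T\sum_t\mathbb E\big[F_t(w_{t-1})-F_t(w^*)\big]\le\frac{2D^2}{\eta T}+\frac\eta2\max_t\mathbb E|U_t|^2+L\xi\sqrt d\lesssim\alpha LD.$$

It remains to replace $F_t$ by $F$. The functions $F-F_t$ are $2L$-Lipschitz and sum to zero over each epoch. Within an epoch, the expected distance from its first point is $O(mD/\sqrt T)=O(\alpha D)$. So the replacement costs $O(\alpha LD)$.

**Population risk.** Run two neighbours with the same unshifted directions, and let $y_t$ be the difference of their iterates. Convexity gives
$$\langle\nabla(F_t)_\xi(w)-\nabla(F'_t)_\xi(w'),w-w'\rangle\ge-2L\chi_t|w-w'|/b.$$
The two queried values differ by at most $L|w-w'|+\chi_t(10LD+2L\xi|Z|)/b$. Since $(\eta/\xi)^2=1/(L^2dT)$,
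$$\mathbb E|y_t|^2\le\Big(1+\frac2T\Big)\mathbb E|y_{t-1}|^2+\frac{4\eta L\chi_t}b\,\mathbb E|y_{t-1}|+O\Big(\frac{\chi_tD^2}{b^2T}\Big).$$

Put $S^2=\max_t\mathbb E|y_t|^2$. As $\sum_t\chi_t=Tb/n$, we get $S^2\lesssim DS/(\alpha n)+D^2/(bn)$. Hence $S\lesssim D/(\alpha n)+D/\sqrt n\lesssim\alpha D$.

Replacing one record therefore changes the expected loss of $w_\tau$ on any record by at most $LS$. This bounds the expected generalization gap by $LS$ (Hardt et al., 2016, Theorem 2.2), which proves the claim. ∎

### C.2 Proof of Theorem 4.3

Set $\delta=n^{-kd}$, with an absolute constant $k$ chosen below. Let $\bar f(y;x)=8LD+\ell(y;x)-\ell(0;x)$. If $C_2$ is large in terms of $k$, Theorem 4.2 applies to $\bar f$ with parameters $(\varepsilon/4,\delta)$ and
$$\alpha=\alpha_*=O\big(d\sqrt{\log n}/(\varepsilon n)\big).$$
We use its $T,\xi,\eta$, and the quantities $R,\theta$ from its proof.

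Since $\xi R\le D$, the runs on $f$ and $\bar f$ coincide unless some $|Z_t|>R$. This has probability at most $\delta/8$. The risk bound follows, and each iterate of the run on $f$ is $(\varepsilon/4,2\delta)$-DP.

**One-step bounds.** Fix $w\in\mathcal C$. Put $\sigma=6D/\sqrt{dT}$, which is at most $D/4$, and $A(z)=F_t(w+\xi z)/(6LD)\in[1,2]$. The next point before projection is $u=w-\sigma A(Z)Z$. Call its law $Q_t(w,\cdot)$.

Near a point $y$, the loss $f$ has local Lipschitz constant at most $L\min\{1,2D/|y|\}$. The product of this constant with $|y-w|$ is at most $3LD$. So along every ray, the length of $A(z)z$ increases at rate at least $1/2$. The map is therefore a bijection of $\mathbb R^d$. The density of $Q_t(w,\cdot)$ at $u$ is at most $2\sigma^{-d}\varphi(z)$, where the preimage $z$ satisfies $|z|\ge|u-w|/(2\sigma)$. Moreover,
$$\frac{|z|^2}4\ge\frac{|u-w|^2}{D^2}\ge\frac{|u|^2}{2D^2}-1.$$
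Let $P_0=\mathcal N(0,D^2I_d)$ and $M=2e(D/\sigma)^d$. The density of $Q_t(w,\cdot)$ relative to $P_0$ is then at most $Me^{-|z|^2/4}$. For $|z|>R$ this is at most $M\sqrt\delta$.

For $|z|\le R$, apply Lemma B.1 with $y=0$ and $r=R/b$. The log density ratio against the neighbouring kernel $Q'_t(w,\cdot)$ is $O(R^2/b+\theta R)$, which is at most $\varepsilon/4$ for large $C_1$ and $C_2$. Thus, as measures,
$$Q_t(w,\cdot)\le MP_0,\qquad Q_t(w,\cdot)\le e^{\varepsilon/4}Q'_t(w,\cdot)+M\sqrt\delta\,P_0.\tag{7}$$

**Removing $\delta$.** By approximate privacy, the law of $w_{t-1}$ is the sum of two measures. One is at most $e^{\varepsilon/4}$ times the neighbouring law, and the other has mass at most $2\delta$. Let $P_t$ and $P'_t$ be the laws of the $t$-th point before projection. By (7),
$$P_t\le e^{\varepsilon/2}P'_t+3M\sqrt\delta\,P_0\qquad(t\ge1).$$

We have $MT\le n^{O(d)}$, with an exponent independent of $k$. Choose $k$ so that $3MT\sqrt\delta\le1/n\le\varepsilon$. Since $P'_0=P_0$,
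$$\sum_{t=0}^{T-1}P_t\le(1+\varepsilon)P_0+e^{\varepsilon/2}\sum_{t=1}^{T-1}P'_t\le e^\varepsilon\sum_{t=0}^{T-1}P'_t.$$
Dividing by $T$ and projecting onto $\mathcal C$ proves pure privacy. ∎

### C.3 Proof of Theorem 4.4

Put $\rho=\beta B/L^2\ge1/2$, $\bar\varepsilon=\varepsilon/\sqrt{\log(1/\delta)}$ and $\Lambda=\log(n/\delta)$. Then $\alpha=\sqrt{\rho d}/(\bar\varepsilon n)\ge1/(2n)$. The hypothesis implies that $\rho$, $d$ and $\log(1/\delta)$ are $O(n^2)$, and that $n\gtrsim1/c_1$. Take
$$T=n^{10},\qquad\xi=\frac{c_1\bar\varepsilon nB}{L\sqrt T},\qquad\eta=\frac{\xi}{\sqrt{\beta BdT}}.$$

**Privacy.** By Lemma 3.2, $\omega=1$, $\theta\sqrt T/n=c_1\bar\varepsilon$, $\eta\beta T=c_1\rho/\alpha$ and $\eta^2K^2T=1/(\rho d)$. Also $R^2\lesssim\min\{d\Lambda,n^2\}$. Hence $\theta R\lesssim c_1\varepsilon$, $\Gamma\lesssim c_1$, and
$$\mu^2\lesssim c_1^2\bar\varepsilon^2+\frac{\Lambda\alpha^2\bar\varepsilon^2}{\rho}\Big(\Lambda+\frac{c_1\rho}\alpha\Big)\lesssim c_1^2\bar\varepsilon^2.$$
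Theorem 4.1 applies when $c_1$ is small.

**Accuracy.** The function $F_\xi$ is $\beta$-smooth with values in $[B,2B]$, and $\mathbb E|U_t|^2\le4B^2d/\xi^2$. Summing the descent inequality gives
$$\mathbb E|\nabla F_\xi(w_\tau)|^2\le\frac B{\eta T}+\frac{2\eta\beta B^2d}{\xi^2}=\frac{3\alpha L^2}{c_1}.$$
Finally, $|\nabla F-\nabla F_\xi|^2\le\beta^2\xi^2d\lesssim L^2/n^2\lesssim\alpha L^2$. ∎
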